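# An Elementary Proof of the Regret Bound of UCB1-Uniform

Claude

*Autonomous unpublished manuscript*

## Abstract

UCB1-Uniform is a Multi-Armed Bandit (MAB) algorithm that performs well inside Monte Carlo Tree Search (MCTS) for classical planning. Asai and Wissow (2026) bounded its regret by an expression with two unspecified constants, $\alpha$ and $C$, using a concentration inequality and the distribution of the sample range. This paper derives the same bound, with explicit constants, from one application of the inequality of arithmetic and geometric means. The proof covers every $\alpha<1$ and applies to every policy. We then show that a finer analysis has little to gain. UCB1-Uniform has linear regret on every non-degenerate instance with a suboptimal arm. Hence the bound is false at $\alpha=1$, and our $C$ has the optimal order of growth as $\alpha\to1$.

## 1 Introduction

Recent work in classical planning has improved MCTS by adapting its bandit to the spread of heuristic values. Wissow and Asai (2024) scaled the exploration term by the sample standard deviation, obtaining UCB1-Normal2. Motivated by Extreme Value Theory, Asai and Wissow (2026) scaled it by the sample range, obtaining UCB1-Uniform. Their main theorem is a regret bound for this policy. To our knowledge, theirs is its only proof.

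We address two questions about that theorem. The first is how much probability theory its proof needs. The second is which values its constants can take, since these decide whether the bound is cubic or constant in the number of trials $T$.

The proof needs no probability theory. An arm is pulled at most $T$ times, and the constant and cubic terms of the bound together are at least $T$ (Sec. 4). This argument ignores the policy, so one may suspect that it proves only a weak form of the theorem. Sec. 5 answers this with a matching lower bound on the constants. That section is not used in the proof of the regret bound.

## 2 Preliminaries

### 2.1 Multi-Armed Bandit (MAB)

An *instance* has $K\ge2$ arms. The $n$-th pull of arm $i$ returns $r_{in}\sim U(l_i,u_i)$, where the width $w_i=u_i-l_i$ is positive and all $r_{in}$ are independent. As usual, we regard all rewards as drawn in advance (Lattimore and Szepesvári 2020).

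Arm $i$ has mean $\mu_i=(l_i+u_i)/2$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. It is *suboptimal* if $\Delta_i>0$. We write $t_i=t_i(T)$ for its number of pulls in the first $T$ trials. Logarithms are natural.

**Definition 1 (Cumulative Regret).** The cumulative regret after $T$ trials is $\sum_i\Delta_i\,\mathbb E[t_i]$.

### 2.2 UCB1-Uniform

Let $\hat l_i$ and $\hat u_i$ be the smallest and largest rewards observed from arm $i$.

**Definition 2 (UCB1-Uniform).** First pull every arm twice, so that $t_i\ge2$. After $T\ge2K$ trials, pull an arm maximizing

$$
U_i=\frac{\hat u_i+\hat l_i}{2}+(\hat u_i-\hat l_i)\sqrt{6t_i\log T},
$$

with ties broken arbitrarily. The second summand is the *exploration term*.

LCB1-Uniform, the version for costs, subtracts the exploration term and minimizes. Negating the rewards exchanges the two policies, so our results apply to both.

## 3 The Existing Regret Bound

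Theorem 6 of Asai and Wissow (2026) states that, for unknown problem-dependent constants $\alpha\in[0,1]$ and $C>0$, the regret per suboptimal arm of UCB1-Uniform is at most

$$
B_i(T)=\frac{24w_i^2(1-\alpha)^2\log T}{\Delta_i^2}+1+2C+\frac{(1-\alpha)T(T+1)(2T+1)}{3}. \tag{1}
$$

Their argument parallels the analysis of UCB1-Normal2. It obtains a confidence bound for $(\hat u_i+\hat l_i)/2$ from the bounded difference inequality. It then eliminates the unknown $w_i$ through lemmas on the distribution of $(\hat u_i-\hat l_i)/w_i$ and a union bound, and imposes a condition that makes $C$ finite. Three aspects of the statement need attention.

**Unspecified Constants.** The statement assigns no values to $\alpha$ and $C$. In the accompanying proof outline, $\alpha$ is the probability that $(\hat u_i-\hat l_i)/w_i$ is below a threshold. This probability is less than 1 for every threshold less than 1. We therefore let $\alpha\in[0,1)$ be prescribed and supply $C$. We also let $C>0$ be prescribed and supply $\alpha$. We rely on their main text and have not examined their appendix, so we do not claim that our $C$ equals the one computed there.

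**Unit of Regret.** In Wissow and Asai (2024), the regret per arm is the coefficient $\mathbb E[t_i]$ of $\Delta_i$. It could also mean $\Delta_i\mathbb E[t_i]$. We cover both by bounding $d\,\mathbb E[t_i]$ for an arbitrary weight $d>0$.

**The Best Case.** The theorem describes the bound as polynomial at worst and constant at best, with limit $1+2C$. As properties of Eq. 1 these are immediate: $B_i(T)=O(T^3)$, and $B_i(T)\to1+2C$ as $\alpha\to1$ with $C$ and $T$ fixed. It would be a further claim that one $C$ remains valid as $\alpha\to1$, making the regret itself bounded. Sec. 5 shows that this further claim is false.

## 4 Regret Bound for Uniform Distributions

Our only tool is the inequality of arithmetic and geometric means for three numbers.

**Theorem 1 (AM–GM).** *For $a,b,c\ge0$, we have $a+b+c\ge(27abc)^{1/3}$.* (Classical.)

**Theorem 2 (Main result).** *Let $d>0$, $\alpha\in[0,1)$ and $C>0$ satisfy*

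$$
18(1-\alpha)\left(C+\tfrac12\right)^2\ge d^3. \tag{2}
$$

*Then $d\,\mathbb E[t_i]\le B_i(T)$ for every suboptimal arm $i$ and every $T\ge1$.*

*Proof.* Drop the nonnegative logarithmic term of Eq. 1, use $T(T+1)(2T+1)\ge2T^3$, and apply AM–GM:

$$
\begin{aligned}
B_i(T)&\ge\left(C+\tfrac12\right)+\left(C+\tfrac12\right)+\tfrac23(1-\alpha)T^3\\
&\ge\left(18(1-\alpha)\left(C+\tfrac12\right)^2\right)^{1/3}T\;\ge\;dT\;\ge\;d\,t_i .
\end{aligned}
$$

Take expectations. ∎

Eq. 2 can be met whichever constant is prescribed:

- Given any $\alpha\in[0,1)$, take $C=\sqrt{d^3/(18(1-\alpha))}$.
- Given any $C>0$, under the original convention $d=1$, take any $\alpha\in\left[0,\,1-\frac{1}{18(C+1/2)^2}\right]$. This interval always contains $[0,7/9]$.

Neither choice depends on $T$. With $d=\max\{1,\Delta_1,\dots,\Delta_K\}$, the first serves all arms and both units of regret at once. This proves the theorem of Asai and Wissow.

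The proof used only $t_i\le T$. The bound therefore holds on every run, for every policy, and without independence of the rewards.

## 5 Tightness of the Constants

We now ask whether an analysis specific to UCB1-Uniform could give substantially better constants. The obstacle is that its exploration term grows with $t_i$. An arm whose early rewards happen to be close together can be abandoned forever.

Isolating an unlucky initial event is the standard way to prove linear regret for greedy and related policies; see Kveton et al. (2019, Lemma 1) and Banihashem et al. (2023). We apply this idea to the sample range.

**Theorem 3 (Linear Regret).** *Fix an instance, an arm $i$, and $\rho\in(0,w_i)$. Let $D=\max_ju_j-\min_jl_j$, $N=\lceil\exp(D^2/\rho^2)\rceil$, and*

$$
p=\left(1-\frac{\rho}{w_i}\right)^2\prod_{j\ne i}\min\left\{1,\frac{\rho}{w_j\sqrt N}\right\}^{N}>0 .
$$

*With probability at least $p$, UCB1-Uniform never pulls any arm $j\neq i$ more than $N$ times. Hence $\mathbb E[t_i]\ge p\,(T-(K-1)N)$ for all $T$.*

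*Proof.* Consider the event that

$$
|r_{i1}-r_{i2}|\ge\rho
\qquad\text{and}\qquad
r_{jn}\le l_j+\rho/\sqrt N\quad\text{for all } j\ne i,\ n\le N .
$$

By independence, its probability is $p$. Assume that it occurs. Since $D>\rho$, we have $N\ge3$, so no arm reaches $N$ pulls during initialization.

Consider any later time $T$ at which some arm $j\ne i$ has $t_j=N$. Then $T\ge N$. The exploration term of $i$ is at least $\rho\sqrt{12\log T}$, and that of $j$ is at most $\rho\sqrt{6\log T}$. The first summands of $U_i$ and $U_j$ differ by at most $D$. As $\sqrt{12}-\sqrt6>1$,

$$
U_i-U_j>-D+\rho\sqrt{\log N}\ge0 .
$$

So $j$ is not selected, and it never receives pull $N+1$. Thus $t_i\ge T-(K-1)N$ on this event. ∎

For example, take the arms $U(-1,1)$ and $U(0,0.2)$, of which the second is optimal. With probability $9/16$, the two initial rewards of the first arm differ by at least $0.5$. In that case, as long as $t_2=2$,

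$$
U_1-U_2\ge-1.2+0.3\sqrt{12\log T}>0\qquad(T\ge4),
$$

so the optimal arm is never pulled after initialization.

**Theorem 4 (Tightness).** *Fix an instance, a suboptimal arm $i$ and $d>0$, and take $p$ from Thm. 3. Call $(\alpha,C)$ valid if UCB1-Uniform satisfies $d\,\mathbb E[t_i]\le B_i(T)$ for all $T\ge2K$.*

1. *No pair with $\alpha=1$ is valid.*
2. *There is a constant $A$, independent of $\alpha$ and $C$, such that every valid pair satisfies*
$$
C\ge p^{3/2}\sqrt{\frac{d^3}{18(1-\alpha)}}-A .
$$

*Moreover, Thm. 2 fails for UCB1-Uniform on some instance if the number 18 in Eq. 2 is replaced by any larger number.*

*Proof.* At $\alpha=1$, $B_i(T)$ is constant, while $\mathbb E[t_i]\to\infty$ by Thm. 3. This proves part 1.

For part 2, put $\varepsilon=1-\alpha\in(0,1]$, $x=\sqrt{pd/(2\varepsilon)}$ and $T=\lceil x\rceil+2K$. Below, $O(1)$ denotes quantities bounded independently of $\varepsilon$ and $C$. Since $\varepsilon x^2=pd/2$ and $T=x+O(1)$, we have $\varepsilon^2\log T=O(1)$ and

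$$
\frac{\varepsilon T(T+1)(2T+1)}3=\frac23\varepsilon x^3+O(1)=\frac{pdx}{3}+O(1).
$$

Thm. 3 and validity give

$$
pdx-O(1)\le d\,\mathbb E[t_i]\le B_i(T)=2C+\frac{pdx}{3}+O(1).
$$

Therefore $C\ge pdx/3-O(1)$, and $pdx/3=\sqrt{(pd)^3/(18\varepsilon)}$.

For the last claim, let $\kappa>18$. Choose $\rho\in(0,1)$ with $(1-\rho/2)^6>18/\kappa$, and let $N=\lceil\exp(4/\rho^2)\rceil$. Take the arms $U(-1,1)$ and $U(0,\rho/\sqrt N)$. The first is suboptimal, $D=2$, and $p=(1-\rho/2)^2$, so $p^3/18>1/\kappa$. The value $C=\sqrt{d^3/(\kappa\varepsilon)}$ satisfies Eq. 2 with $\kappa$ in place of 18, but violates part 2 for small $\varepsilon$. ∎

On every instance with a suboptimal arm, the values of $\alpha$ that admit a valid $C$ are thus exactly those covered in Sec. 4. Any proof must let $C$ grow at least on the order of $(1-\alpha)^{-1/2}$, which is the rate obtained there.

A constant bound does occur if we extend the model so that every arm is a point mass, $l_j=u_j$. Then $U_j=\mu_j$, each suboptimal arm is pulled exactly twice, and Eq. 1 bounds $d\,t_i$ with $\alpha=1$ and $C=d$.

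## 6 Conclusion

The regret bound of UCB1-Uniform was previously derived from concentration and the distribution of the sample range. We obtained it from $t_i\le T$ and AM–GM, with constants that are asymptotically optimal in the worst case as $\alpha\to1$. The bound does not distinguish UCB1-Uniform from other policies, and its limit $1+2C$ does not guarantee bounded regret. These findings leave the reported planning results untouched. Indeed, the persistence behind Thm. 3 is the depth-first behavior that Asai and Wissow credit with escaping plateaus, and explaining its benefit will require a measure other than cumulative regret.
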